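\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb,dsfont,hyperref}

\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\dep}{\mathsf{m}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent$\bullet$ {\bf #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Regression with reject option: minimax rates without density assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression where the predictor abstains on a prescribed fraction of the inputs. The fast rates known for this problem require features with a density bounded away from zero on a regular compact set, Lipschitz mean and variance functions, and bounded or Gaussian noise. We give a plug-in predictor, computed by convex programming, that needs none of these conditions. Its risk bound covers every feature distribution with a finite moment of some order, all H\"older exponents, and noise with slightly more than two moments. The predictor adapts to the dimension and to the low-mass regions of the feature distribution. Matching lower bounds identify the minimax rate, in particular over all distributions on a fixed bounded set, for every smoothness and margin exponent. The main tool is a distribution-free inequality for the local reproduction of polynomials. In the original setting, we remove the logarithmic factor from the bound of Denis, Hebiri and Zaoui and show that the resulting rate is optimal given their guarantee on the rejection rate.
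\end{abstract}

\section{Introduction}

A regression method is safer to use when it can tell which of its predictions should not be trusted. In \emph{regression with reject option}, the predictor declines to answer on a fraction $\eps$ of the inputs, which are left to an expert or to further measurement. Denis, Hebiri and Zaoui~\cite{DHZ} showed that the best such rule abstains where the conditional variance exceeds its $(1-\eps)$-quantile. From $n$ labeled and $N$ unlabeled observations in $\R^d$, they built a $k$NN predictor whose excess risk is of order at most
\begin{equation}\label{eq:old}
n^{-2/(d+2)}+\log(n)^{1+\alpha}\,n^{-(1+\alpha)/(d+2)}+N^{-1/2},
\end{equation}
where $\alpha$ is a margin exponent. The mean and variance are Lipschitz, the output is bounded or conditionally Gaussian, and the features satisfy the strong density assumption. The last two conditions exclude heavy-tailed noise and rarely observed inputs, which are two of the main reasons to abstain.

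In this paper we determine what can be achieved without these conditions. Section~\ref{sec:frame} recalls the framework. Section~\ref{sec:plug} gives a risk bound for plug-in rules that involves no sup-norm error. This is needed because uniform convergence fails for general feature distributions. In Section~\ref{sec:rates} we construct a predictor with excess risk of order
\begin{equation}\label{eq:new}
n^{-\frac{2s}{2s+D}}+n^{-\frac{(1+\alpha)\beta}{(p+\alpha/\tau)\beta+D}}+n^{-\tau}+(n+N)^{-1/2},
\end{equation}
and we prove matching lower bounds. Here $s$ and $\beta$ are the smoothness of the mean and of the variance, and $p\ge2$ reflects the tails of the noise, with $p=2$ under a fourth moment. The parameters $D$ and $\tau$ describe the feature distribution and are unknown to the predictor. Every compactly supported distribution has $(D,\tau)=(d,1)$. The strong density assumption gives $(D,\tau)=(d,\infty)$, and then~\eqref{eq:new} improves on~\eqref{eq:old}.

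We know of no earlier minimax lower bound for the problem of~\cite{DHZ}, and of no fast rate for it without a density assumption. Later work treats a fixed rejection cost, through pointwise bounds under a smooth density~\cite{NFP} or through surrogate losses~\cite{LLSW}. Dombry and Zaoui~\cite{DZ} treat distributional regression at a fixed rejection rate. They allow any compactly supported design, but their rates are for smoothness at most one and do not benefit from a margin condition. Semi-supervised minimax lower bounds for a related set-valued classification problem appear in~\cite{CDH}.

The closest results on general designs concern prediction without rejection. In classification, Audibert and Tsybakov~\cite{AT} found the exponent of the second term of~\eqref{eq:new} for $p=2$ and $\tau\in\{1,\infty\}$. For $\tau=1$ they minimize the empirical risk over a net of the H\"older class. Tail conditions on the design, with exponents of the same form, are used for nearest neighbor classifiers in~\cite{GKM,RCS,ZL}, at low smoothness. The $L_2$ rate of regression under moment conditions on the design is studied in~\cite{KKW}.

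Our weights follow the approach of Sacks and Ylvisaker~\cite{SY}, see also~\cite{RNL}, and we use the median device of~\cite{NY}. The analysis borrows maximal-volume bases~\cite{AK}, the sampling argument of~\cite{GW}, and the link between Tukey depth and random convex hulls established in~\cite{HLO}. What we add is a tail bound for the pointwise error that holds at any smoothness and for any design. The bound persists when the points with unreliable residuals are discarded, which is what variance estimation requires.

\section{Regression with a fixed rejection rate}\label{sec:frame}

Let $(X,Y)$ be a random pair in $\R^d\times\R$. We write $\mu$ for the law of $X$ and $\mathcal C$ for its support, and set $f^*(x)=\E[Y|X=x]$ and $\sigma^2(x)=\mathrm{Var}(Y|X=x)$. The closed Euclidean ball is $B(x,h)$. We observe $n$ independent copies of $(X,Y)$ and $N\ge0$ further independent copies of $X$.

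A \emph{predictor with reject option} is a pair $\Gamma=(f,\pi)$ of measurable functions. At $x$ it outputs $f(x)$ with probability $\pi(x)$ and abstains otherwise. Its rejection rate is $r(\Gamma)=1-\E[\pi(X)]$. Fix $\eps\in(0,1)$ and let
\[
\lambda_\eps=\inf\{t:\Prob(\sigma^2(X)\le t)\ge1-\eps\}.
\]
As in~\cite{DHZ}, the risk of $\Gamma$ is $\E[(Y-f(X))^2\pi(X)]+\lambda_\eps r(\Gamma)$. Conditioning on $X$ shows that the risk is minimized by $(f^*,\one_{\{\sigma^2\le\lambda_\eps\}})$ and that the excess risk is
\begin{equation}\label{eq:excess}
\Ex(\Gamma)=\int\Big\{(f-f^*)^2\pi+(\sigma^2-\lambda_\eps)_+\,\pi+(\lambda_\eps-\sigma^2)_+(1-\pi)\Big\}\,d\mu .
\end{equation}
A \emph{procedure} is a possibly randomized map from the data to a predictor.

\section{Plug-in $\eps$-predictors}\label{sec:plug}

\subsection{Calibration of the threshold}

We calibrate as in~\cite{DHZ}. Let $\hat f$ and $\hat\sigma^2$ be estimators, and let $X'_1,\dots,X'_m$ be observed features that are independent of them. Draw $\zeta,\zeta_1,\dots,\zeta_m$ independently and uniformly on $[0,\zeta_0]$, with $\zeta_0>0$. Let $\hat\lambda$ be the order statistic of rank $\lfloor m(1-\eps)\rfloor+1$ of the values $\hat\sigma^2(X'_i)+\zeta_i$. The \emph{plug-in $\eps$-predictor} $\hat\Gamma_\eps$ outputs $\hat f(x)$ if $\hat\sigma^2(x)+\zeta\le\hat\lambda$ and abstains otherwise.

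\subsection{A general risk bound}

\begin{theorem}\label{thm:plug}
For every distribution of $(X,Y)$, we have $\E|r(\hat\Gamma_\eps)-\eps|\le(2m)^{-1/2}$. If $\sigma^2\le L$, then with $e=|\hat\sigma^2(X)+\zeta-\sigma^2(X)|$,
\[
\E\big[\Ex(\hat\Gamma_\eps)\big]\le\E\big[(\hat f(X)-f^*(X))^2\big]+5\,\E\big[e\,\one_{\{|\sigma^2(X)-\lambda_\eps|\le2e\}}\big]+L(2m)^{-1/2}.
\]
\end{theorem}

Up to constants, the middle term is the usual bound for a plug-in rule with a known threshold. The proof does not need $\hat\lambda$ to be close to $\lambda_\eps$, and $\hat\sigma^2$ may be poor on a set of small mass.

\section{Rates of convergence for general designs}\label{sec:rates}

\subsection{Assumptions}

Fix $s,\beta>0$, $q\in(1,2]$, $\alpha\ge0$, $D\in(0,d]$ and $\tau\in(0,\infty]$, and put $p=q/(q-1)$. Let $\Pi$ be the space of polynomials on $\R^d$ of degree strictly less than $\max(s,\beta)$, let $\kappa=\dim\Pi$, and fix $L\ge\kappa$. A function $g$ is \emph{$\gamma$-smooth} if for each $x\in\mathcal C$ there is a polynomial $T_x$ of degree strictly less than $\gamma$ such that $|g(y)-T_x(y)|\le L\|y-x\|^\gamma$ for all $y\in\mathcal C$. H\"older functions have this property, and $\gamma=1$ is the Lipschitz case.

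\begin{assumption}\label{as:smooth}
The function $f^*$ is $s$-smooth, $\sigma^2$ is $\beta$-smooth, and $|f^*|\le L$.
\end{assumption}

\begin{assumption}\label{as:noise}
Almost surely, $\E\big[|Y-f^*(X)|^{2q}\,\big|\,X\big]\le L$. In particular $\sigma^2\le L$.
\end{assumption}

\begin{assumption}[Margin]\label{as:margin}
For all $t>0$, $\Prob(|\sigma^2(X)-\lambda_\eps|\le t)\le Lt^\alpha$.
\end{assumption}

Assumption~\ref{as:margin} follows from the continuity and $\alpha$-exponent assumptions of~\cite{DHZ}. It is empty for $\alpha=0$. To describe the design, we define the \emph{local depth} of $x$ at scale $h$ by
\[
\dep(x,h)=\inf_{P\in\Pi,\ P(x)=1}\ \mu\big\{y\in B(x,h):|P(y)|\ge1/L\big\}.
\]
When $s,\beta\le1$ this is simply $\mu(B(x,h))$. We use the conventions $1/\infty=0$, $z^\infty=0$ for $0\le z<1$, and $z^\infty=\infty$ for $z\ge1$.

\begin{assumption}[Design exponents]\label{as:design}
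For all $h\in(0,1]$ and $u>0$, $\ \mu\{x:\dep(x,h)<uh^D\}\le(Lu)^\tau$.
\end{assumption}

We denote by $\mathcal P$ the class of distributions satisfying Assumptions~\ref{as:smooth}--\ref{as:design}. The last assumption looks like a nondegeneracy condition. The first two parts of the next result show that it holds automatically, whatever the degree of the polynomials.

\begin{proposition}\label{prop:design}
Assumption~\ref{as:design} holds in each of the following cases, as soon as $L$ exceeds a constant depending only on $d$, $\kappa$ and the constants of that case.
\begin{enumerate}
\item For each $h\le1$, the support can be covered by $Ah^{-D}$ sets of diameter at most $h$, and $\tau=1$. With $D=d$, this includes every compactly supported distribution.
\item $\E\|X\|^a\le A$ for some $a>0$, $D=d$ and $\tau=a/(a+d)$.
\item $D$ is an integer and $\mu$ has a density $g$ on the coordinate subspace $\R^D$ such that, for some $c_0>0$, all $u>0$, all $h\le1$ and all $x$ with $g(x)>0$,
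\begin{equation}\label{eq:dens}
\mu\{g<u\}\le(u/c_0)^\tau,\qquad \Leb_D\{y\in B(x,h):g(y)\ge c_0g(x)\}\ge c_0h^D .
\end{equation}
With $D=d$ and $\tau=\infty$, this includes the strong density assumption on a regular compact set used in~\cite{DHZ}.
\end{enumerate}
\end{proposition}

\subsection{Predictor with optimized weights}

Consider a block $(X_i,Y_i)_{i\le n_0}$ of labeled data. Given $\gamma>0$, $q'\in(1,2]$ and a penalty $H:\R^d\to[0,\infty]$, let $\rho(x)$ be the value of the convex program
\begin{equation}\label{eq:prog}
\begin{split}
&\text{minimize }\ \sum_i|w_i|\big(\|X_i-x\|^\gamma+H(X_i)\big)+\|w\|_{q'}\ \text{ over } w\in\R^{n_0},\\
&\text{subject to }\ \sum_iw_iP(X_i)=P(x)\ \text{ for all polynomials $P$ of degree }<\gamma .
\end{split}
\end{equation}
Here $0\cdot\infty=0$ and $\inf\emptyset=\infty$. If $\rho(x)<\infty$, the minimizer $w(x)$ exists and is unique, since $\|\cdot\|_{q'}$ is coercive and strictly convex on $\{\sum_iw_i=1\}$. Otherwise we set $w(x)=0$.

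A pair of blocks gives two estimators.
\begin{itemize}
\item On the first block, solve~\eqref{eq:prog} with $(\gamma,q',H)=(s,2,0)$. Call the value $\rho_f(x)$ and set $\tilde f(x)=\sum_iw_i(x)Y_i$.
\item On the second block, solve~\eqref{eq:prog} with $(\gamma,q',H)=(\beta,q,\rho_f^2)$. Call the value $\rho_\sigma(x)$ and set $\tilde\sigma^2(x)=\sum_iw_i(x)(Y_i-\tilde f(X_i))^2$.
\end{itemize}
The penalty $\rho_f^2$ moves the weights away from the points at which the mean is badly estimated.

Fix an integer $J>\alpha+2$, assume $n\ge8J$, and form $2J-1$ disjoint pairs of blocks of size $n_0=\lfloor n/(8J)\rfloor$. Let $\hat f$ be the estimator $\tilde f$ of the first pair, clipped to $[-L,L]$. Let $\hat\sigma^2$ be the pointwise median of the $2J-1$ estimators $\tilde\sigma^2$, each clipped to $[0,L]$. We calibrate with $\zeta_0=1/n$ on all the remaining features, labeled or not, so that $m\ge(n+N)/2$. The resulting predictor $\hat\Gamma_\eps$ does not depend on $D$ or $\tau$, and it uses only an upper bound on $\alpha$.

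\subsection{Rates of convergence}

From now on, $c$ and $C$ denote positive constants that depend only on the fixed parameters, and not on $n$, $N$ or the distribution. Put
\[
\Psi_n=n^{-\frac{2s}{2s+D}}+n^{-\frac{(1+\alpha)\beta}{(p+\alpha/\tau)\beta+D}}+n^{-\tau}.
\]

\begin{theorem}\label{thm:upper}
For every distribution of $(X,Y)$, we have $\E|r(\hat\Gamma_\eps)-\eps|\le(n+N)^{-1/2}$. If $\tau\notin\{\frac{2s}{2s+D},\frac{\beta}{p\beta+D}\}$, then
\[
\sup_{\mathcal P}\E\big[\Ex(\hat\Gamma_\eps)\big]\le C\big(\Psi_n+(n+N)^{-1/2}\big).
\]
At the two exceptional values, both smaller than $1$, the bound holds with $n^{-\tau}\log n$ in place of $n^{-\tau}$.
\end{theorem}

The first two terms of $\Psi_n$ come from estimating the mean and the variance. The third is the mass of the regions that the labeled sample has not explored, and it matters only when $\tau<1$. By abstaining on these regions, one can also dispense with the bound on $f^*$.

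\begin{proposition}\label{prop:unbounded}
Drop the condition $|f^*|\le L$. Modify $\hat\Gamma_\eps$ so that it predicts with the unclipped $\tilde f$ of the first pair and also abstains wherever $\rho_f>1$. Then the risk bound of Theorem~\ref{thm:upper} still holds. The bound on $\E|r-\eps|$ increases by at most $Cn^{-\tau}$, or by $Ce^{-cn}$ if $\tau=\infty$.
\end{proposition}

Abstention is essential here. Suppose that $\E\|X\|^2=\infty$ and $\mu(B(0,R))>0$. The Lipschitz functions $\pm(\|x\|-R)_+$ are at infinite $L_2(\mu)$ distance, and with positive probability they agree on the whole sample. So every estimator of $f^*$ has infinite $L_2$ risk for one of them.

\subsection{Optimality}

Call a procedure \emph{$K$-calibrated} if $\E|r-\eps|\le K(n+N)^{-1/2}$ for every distribution of $(X,Y)$. Our procedure is $1$-calibrated. The $k$NN procedure of~\cite{DHZ} is calibrated in this sense when $N\ge n$.

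\begin{theorem}\label{thm:lower}
Let $D$ be an integer, and assume $\alpha\beta(1-1/\tau)\le D$, which is automatic for $\tau\le1$. If $L$ and $n$ are large enough, then for all $N\ge0$:
\begin{enumerate}
\item every procedure $\hat\Gamma$ satisfies $\sup_{\mathcal P}\E[\Ex(\hat\Gamma)]\ge c\,\Psi_n$;
\item if $\tau\le1$, every procedure satisfies $\sup_{\mathcal P}\E[\Ex(\hat\Gamma)]\ge c\,(n+N)^{-1/2}$;
\item for any $\tau$ and any fixed $K\geq1$, every $K$-calibrated procedure satisfies $\sup_{\mathcal P}\E[\Ex(\hat\Gamma)]\ge c_K(n+N)^{-1/2}$.
\end{enumerate}
\end{theorem}

The distributions in the proof have a continuous law of $\sigma^2(X)$, and their noise is Gaussian when $q=2$. For $D=d$, they have a strong density on a regular compact set if $\tau=\infty$, support in $[-4,5]^d$ if $\tau=1$, and a bounded moment of order $a$ if $\tau=a/(a+d)$. The lower bounds therefore apply to each of these three classes of designs.

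For example, with a fourth moment and no assumption on $\mu$ beyond support in a fixed large cube, the minimax excess risk is of exact order
\[
n^{-\frac{2s}{2s+d}}+n^{-\frac{(1+\alpha)\beta}{(2+\alpha)\beta+d}}+(n+N)^{-1/2}\qquad\text{for all }s,\beta>0,\ \alpha\ge0 .
\]
Taking $s=\beta=1$ settles the role of the strong density assumption in~\eqref{eq:old}. The power of $n$ in that bound can be attained for all designs on the cube if and only if $\alpha=0$ or $\alpha\ge1+2/d$.

\subsection{Application to the $k$NN algorithm}

Theorem~\ref{thm:plug} also sharpens~\eqref{eq:old} for the original predictor. In that predictor, $\hat f(x)$ and $\hat\sigma^2(x)$ are the averages of $Y_i$ and of $(Y_i-\hat f(X_i))^2$ over the $k\asymp n^{2/(d+2)}$ nearest neighbors of $x$, and calibration uses $m=N\ge1$ and $\zeta_0\le n^{-1/(d+2)}$.

\begin{proposition}\label{prop:knn}
Assume that $\mu$ has a strong density on a regular compact set, that $f^*$ and $\sigma^2$ are Lipschitz, that Assumption~\ref{as:margin} holds, and that $\E[(Y-f^*(X))^6|X]\le L$. Then the expected excess risk of the $k$NN predictor of~\cite{DHZ} is at most
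\[
C\big(n^{-2/(d+2)}+n^{-(1+\alpha)/(d+2)}+N^{-1/2}\big).
\]
\end{proposition}

In this setting $\sigma^2(x_0)=\lambda_\eps$ for some $x_0\in\mathcal C$. Hence $\Prob(|\sigma^2(X)-\lambda_\eps|\le t)\ge ct^d$ for small $t$, which forces $\alpha\le d$. So Theorem~\ref{thm:lower} covers every margin exponent that can occur in~\cite{DHZ}.

\section{Conclusion}

Fast rates for regression with reject option need neither a density nor light tails. A single predictor adapts to the design and keeps a distribution-free guarantee on its rejection rate. Our bounds match up to constants in the range of Theorem~\ref{thm:lower}, except for a logarithm at two values of $\tau<1$. For $\tau>1$, we have shown that the term $(n+N)^{-1/2}$ is necessary only for calibrated procedures, and we prove no lower bound when $\alpha\beta(1-1/\tau)>D$. The predictor uses $s$, $\beta$, $q$ and $L$, and adaptation to these parameters is left open.

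\begin{thebibliography}{99}\small
\bibitem{AT} J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Ann. Statist.}, 35, 2007.
\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74, 2008.
\bibitem{vBE} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36, 1965.
\bibitem{CDH} E. Chzhen, C. Denis and M. Hebiri. Minimax semi-supervised confidence sets for multi-class classification. arXiv:1904.12527, 2019.
\bibitem{DHZ} C. Denis, M. Hebiri and A. Zaoui. Regression with reject option and application to $k$NN. \emph{NeurIPS}, 2020. arXiv:2006.16597.
\bibitem{DZ} C. Dombry and A. Zaoui. Distributional regression with reject option. arXiv:2503.23782, 2025.
\bibitem{GKM} S. Gadat, T. Klein and C. Marteau. Classification in general finite dimensional spaces with the $k$-nearest neighbor rule. \emph{Ann. Statist.}, 44, 2016.
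\bibitem{GW} B. G\"artner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.}, 25, 2001.
\bibitem{HLO} S. Hayakawa, T. Lyons and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. \emph{Probab. Theory Related Fields}, 185, 2023.
\bibitem{KKW} M. Kohler, A. Krzy\.zak and H. Walk. Optimal global rates of convergence for nonparametric regression with unbounded data. \emph{J. Statist. Plann. Inference}, 139, 2009.
\bibitem{LLSW} X. Li, S. Liu, C. Sun and H. Wang. When no-rejection learning is consistent for regression with rejection. arXiv:2307.02932, 2023.
\bibitem{NY} A. Nemirovsky and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{NFP} F. Noskov, A. Fishkov and M. Panov. Selective nonparametric regression via testing. \emph{ACML}, 2023. arXiv:2309.16412.
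\bibitem{RCS} H. Reeve, T. Cannings and R. Samworth. Adaptive transfer learning. \emph{Ann. Statist.}, 49, 2021.
\bibitem{RNL} J. Roll, A. Nazin and L. Ljung. Nonlinear system identification via direct weight optimization. \emph{Automatica}, 41, 2005.
\bibitem{SY} J. Sacks and D. Ylvisaker. Linear estimation for approximately linear models. \emph{Ann. Statist.}, 6, 1978.
\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{ZL} P. Zhao and L. Lai. Minimax rate optimal adaptive nearest neighbor classification and regression. arXiv:1910.10513, 2019.
\end{thebibliography}

\appendix
\section*{Supplementary material}

Section~\ref{app:plug} proves Theorem~\ref{thm:plug}. Section~\ref{app:depth} studies the local depth and proves Proposition~\ref{prop:design}. The upper and lower bounds are proved in Sections~\ref{app:upper} and~\ref{app:lower}, and the $k$NN bound in Section~\ref{app:knn}. Section~\ref{app:tools} collects the auxiliary inequalities.

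\section{Proof of the general bound: Theorem~\ref{thm:plug}}\label{app:plug}

\step{Step 1. Rejection rate.} Given the estimators, $\hat\sigma^2(X)+\zeta$ has a continuous law. Hence $1-r(\hat\Gamma_\eps)$ is distributed as the order statistic of rank $j=\lfloor m(1-\eps)\rfloor+1$ of $m$ uniform variables. Its variance is at most $1/(4m)$, and its mean $j/(m+1)$ is within $1/(m+1)$ of $1-\eps$. Since $(m+1)^2\ge4m$, we get $\E[(r(\hat\Gamma_\eps)-\eps)^2]\le1/(2m)$.

\step{Step 2. Excess risk.} Condition on the estimators and on $\hat\lambda$, and put
\[
V=\sigma^2(X)-\lambda_\eps,\quad W=\hat\sigma^2(X)+\zeta-\lambda_\eps,\quad t=\hat\lambda-\lambda_\eps,\quad B=\E\big[e\one_{\{|V|\le2e\}}\big].
\]
Then $e=|W-V|$ and $|V|\le L$. By~\eqref{eq:excess} and Step~1, it suffices to show that
\begin{equation}\label{eq:det}
\E\big[V_+\one_{\{W\le t\}}+V_-\one_{\{W>t\}}\big]\le5B+L\,|\Prob(W\le t)-(1-\eps)|.
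\end{equation}
We have $\Prob(V\le0)\ge1-\eps$ and $\Prob(V\ge0)\ge\eps$, and $W$ has no atoms. Replacing $(V,W,t,\eps)$ by $(-V,-W,-t,1-\eps)$ if necessary, we may assume $t\ge0$.

On $\{V\le0,W>t\}$ we have $e\ge\max(|V|,t)$. Therefore
\[
\E\big[V_-\one_{\{W>t\}}\big]\le B\qquad\text{and}\qquad t\,\Prob(V\le0,W>t)\le B .
\]
Also $\E[V_+\one_{\{V\le2e\}}]\le2B$. On the remaining event $\{V>2e,\,W\le t\}$ we have $0<V<2W\le2t$, so this event contributes at most $\min(2t,L)\,\Prob(V>0,W\le t)$. Finally,
\begin{align*}
\Prob(V>0,W\le t)&=\Prob(W\le t)-\Prob(V\le0)+\Prob(V\le0,W>t)\\
&\le|\Prob(W\le t)-(1-\eps)|+\Prob(V\le0,W>t).
\end{align*}
The contribution is thus at most $L|\Prob(W\le t)-(1-\eps)|+2B$, which proves~\eqref{eq:det}. \qed

\section{Local depth and proof of Proposition~\ref{prop:design}}\label{app:depth}

For a Borel set $S$ of discarded points, let $\dep_S(x,h)$ be defined as $\dep(x,h)$, with $B(x,h)\setminus S$ in place of $B(x,h)$. As a function of $x$, it is an infimum of measures of translates of closed sets. It is therefore upper semicontinuous, and in particular measurable.

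Let $\phi(y)\in\R^\kappa$ be the vector of monomials that span $\Pi$. For given $h$ and $S$, we say that points $y_1,\dots,y_b$ \emph{represent} $x$ if
\[
\phi(x)=\sum_iw_i\phi(y_i)\quad\text{for some $w$ with $\|w\|_1\le L$ and $w_i=0$ whenever $y_i\notin B(x,h)\setminus S$.}
\]
The three lemmas of this section hold for every probability measure $\mu$. The first says that few points have small depth.

\begin{lemma}\label{lem:free}
If $Q$ is a Borel set of diameter at most $h$, then $\mu\{x\in Q\setminus S:\dep_S(x,h)<u\}\le4\kappa u$ for all $u>0$.
\end{lemma}

\begin{proof}
Let $b=\lfloor1/(2u)\rfloor$, and let $X_0,\dots,X_b$ be independent with law $\mu$. Among the vectors $\phi(X_i)$ with $X_i\in Q\setminus S$, choose a basis of their span with maximal volume. By Cramer's rule, each of the other vectors has coordinates in $[-1,1]$ in this basis. Since $L\ge\kappa$, all but at most $\kappa$ of the sample points in $Q\setminus S$ are represented by the other sample points. By exchangeability,
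\[
\Prob\big(X_0\in Q\setminus S\text{ and $X_1,\dots,X_b$ do not represent }X_0\big)\le\frac{\kappa}{b+1}\le2\kappa u .
\]
Now suppose that $\dep_S(x,h)<u$, and choose $P\in\Pi$ with $P(x)=1$ that witnesses this inequality. With probability at least $1-bu\ge1/2$, all those among $X_1,\dots,X_b$ that fall in $B(x,h)\setminus S$ satisfy $|P(X_i)|<1/L$. They then cannot represent $x$, because a representation gives $1=\sum_iw_iP(X_i)$. Integrating over such $x\in Q\setminus S$ proves the lemma.
\end{proof}

The second lemma says that discarding a set harms only a comparable mass of points.

\begin{lemma}\label{lem:discard}
For all $h,u>0$, $\ \mu\{\dep_S(\cdot,h)<u\}\le\mu\{\dep(\cdot,h)<2u\}+C\mu(S)$.
\end{lemma}

\begin{proof}
Partition $\R^d$ into cubes $Q$ of diameter $h$, and let $Q^*$ be the closed $h$-neighborhood of $Q$. Each point belongs to at most $C$ of the sets $Q^*$. If $\mu(S\cap Q^*)\le u$, then $\dep_S\ge\dep-u$ on $Q$. Otherwise Lemma~\ref{lem:free} gives $\mu\{x\in Q\setminus S:\dep_S(x,h)<u\}\le4\kappa\mu(S\cap Q^*)$. Sum over the cubes and add $\mu(S)$.
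\end{proof}

The third lemma says that deep points are represented by small samples. It is a version of a result of~\cite{HLO}, and we prove it by the argument of~\cite{GW}.

\begin{lemma}\label{lem:sample}
If $X_1,\dots,X_b$ are independent with law $\mu$, then
\[
\dep_S(x,h)\ \Prob(X_1,\dots,X_b\text{ do not represent }x)\le\frac{\kappa+1}{b+1}.
\]
\end{lemma}

\begin{proof}
Add an independent point $X_{b+1}$ and set $z_i=\phi(X_i)\one_{\{X_i\in B(x,h)\setminus S\}}$. Let $\Delta_j$ be the Euclidean distance from $\phi(x)/L$ to $K_j=\mathrm{conv}\{0,\pm z_1,\dots,\pm z_j\}$. The first $b$ points represent $x$ if and only if $\Delta_b=0$. By Carath\'eodory's theorem, the nearest point of $K_{b+1}$ is a convex combination involving at most $\kappa+1$ indices. Deleting any other index leaves the distance unchanged. By exchangeability, $\Prob(\Delta_{b+1}<\Delta_b)\le(\kappa+1)/(b+1)$.

Suppose that $\Delta_b>0$. Let $z^*$ be the nearest point of $K_b$ and let $v=\phi(x)/L-z^*$. Since $0\in K_b$, we have $0\le\langle v,z^*\rangle<\langle v,\phi(x)\rangle/L$. Apply the definition of $\dep_S$ to $P=\langle v,\phi\rangle/\langle v,\phi(x)\rangle$. With conditional probability at least $\dep_S(x,h)$, one of the vectors $z=\pm z_{b+1}$ satisfies $\langle v,z\rangle\ge\langle v,\phi(x)\rangle/L>\langle v,z^*\rangle$. Moving slightly from $z^*$ towards $z$ then decreases the distance, so $\Delta_{b+1}<\Delta_b$.
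\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
We may assume $u\le1$. In case~1, Lemma~\ref{lem:free} with $S=\emptyset$, summed over the cover, gives $\mu\{\dep(\cdot,h)<uh^D\}\le4\kappa Au$.

In case~2, cover $B(0,R)$ with $R\ge1$ in the same way and use Markov's inequality outside this ball. This gives the bound $CR^du+AR^{-a}$. Take $R=u^{-1/(a+d)}$.

For case~3, we first note that
\[
\sup_{P\in\Pi,\,P(0)=1}\Leb_D\{z\in\R^D:\|z\|\le1,\ |P(z)|<1/L\}\longrightarrow0\quad\text{as }L\to\infty .
\]
Indeed, suppose not. Restrict a sequence of counterexamples to $\R^D$ and divide each by the norm of its coefficient vector, which is at least $1$. A subsequence converges to a nonzero polynomial that vanishes on a set of positive measure, which is impossible. Now take $L$ so large that the supremum is at most $c_0/2$. After translation and scaling, \eqref{eq:dens} gives $\dep(x,h)\ge c_0^2g(x)h^D/2$. Hence $\mu\{\dep(\cdot,h)<uh^D\}\le(2u/c_0^3)^\tau$.
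\end{proof}

\section{Proof of the rates of convergence: Theorem~\ref{thm:upper}}\label{app:upper}

We first bound the value of the convex program.

\begin{lemma}\label{lem:tail}
Grant Assumption~\ref{as:design}. Let $\rho$ be the value of~\eqref{eq:prog} with $\gamma\in\{s,\beta\}$ and a deterministic penalty $H$, and let $p'=q'/(q'-1)$. For $t\in(0,1]$,
\[
\Prob(\rho(X)>3Lt)\le C\mu\{H>t\}+
\begin{cases}
C\,(nt^{p'+D/\gamma})^{-\tau}&\text{if }\tau<\infty,\\
\exp(-cnt^{D/\gamma})&\text{if }\tau=\infty\text{ and }nt^{p'+D/\gamma}\ge C .
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $h=t^{1/\gamma}$, $S=\{H>t\}$ and $u_0=16(\kappa+1)t^{-p'}/n_0$. Fix $x$ such that $u=\dep_S(x,h)\ge u_0$. Cut the block into $G=\lfloor n_0/b\rfloor$ groups of size $b=\lfloor2(\kappa+1)/u\rfloor$. Then
\[
G\ge\frac{n_0u}{4(\kappa+1)}\ge4t^{-p'}.
\]
By Lemma~\ref{lem:sample}, each group represents $x$ with probability at least $1/2$. By Hoeffding's inequality, the number $G'$ of such groups is at least $G/4\ge t^{-p'}$, except with probability $e^{-G/8}\le e^{-cnu}$.

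Average the $G'$ weight vectors, which have disjoint supports. The average $w$ is feasible for~\eqref{eq:prog} and is carried by points of $B(x,h)\setminus S$. It satisfies $\|w\|_1\le L$ and $\|w\|_{q'}\le L(G')^{-1/p'}\le Lt$. Hence $\rho(x)\le3Lt$, and we obtain
\[
\Prob(\rho(X)>3Lt)\le\mu\{\dep_S<u_0\}+\int e^{-cn\dep_S}d\mu=\mu\{\dep_S<u_0\}+\int_0^\infty e^{-y}\mu\Big\{\dep_S<\frac y{cn}\Big\}dy .
\]
By Lemma~\ref{lem:discard} and Assumption~\ref{as:design}, $\mu\{\dep_S<u\}\le C\mu(S)+\min\{1,(2Luh^{-D})^\tau\}$ for every $u>0$. Apart from $C\mu(S)$, the two terms above are then bounded as follows. If $\tau<\infty$, they are at most $C(nt^{p'}h^D)^{-\tau}$ and $C(nh^D)^{-\tau}$, and the first bound dominates because $t\le1$. If $\tau=\infty$, the first vanishes once $nt^{p'}h^D\ge C$, and the second is at most $\exp(-cnh^D)$.
\end{proof}

The claim on the rejection rate follows from Theorem~\ref{thm:plug}, since $2m\ge n+N$. The excess risk is bounded by a constant, so we may assume that $n$ is large. Let $\mathcal F$ be the $\sigma$-field generated by $X$ and all the observed features, and write $\xi_i=Y_i-f^*(X_i)$. All the weights are $\mathcal F$-measurable. We assume until Step~4 that $\tau$ is not exceptional, and we fix a large constant $C_1\ge1$.

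\step{Step 1. The regression function.} Let $x\in\mathcal C$ with $\rho_f(x)<\infty$. The weights reproduce the polynomial $T_x$ associated with $f^*$, and $T_x(x)=f^*(x)$. Thus
\begin{equation}\label{eq:fpoint}
\E\big[(\tilde f(x)-f^*(x))^2\,\big|\,\mathcal F\big]\le L^2\Big(\sum_i|w_i|\,\|X_i-x\|^s\Big)^2+L\|w\|_2^2\le L^2\rho_f(x)^2 .
\end{equation}
After clipping, $\E[(\hat f(X)-f^*(X))^2]\le4L^2I_n$, where $I_n=\E[\min(\rho_f(X)^2,1)]$. With $\delta_f=C_1n^{-s/(2s+D)}$, Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:In}
I_n\le C\delta_f^2+C\int_{\delta_f}^1t\,\Prob(\rho_f(X)>3Lt)\,dt\le C\big(\delta_f^2+n^{-\tau}\big).
\end{equation}
Indeed, for $\tau<\infty$ we integrate $n^{-\tau}t^{1-\tau(2+D/s)}$, in which the exponent of $t$ is not $-1$. For $\tau=\infty$ the probability is at most $\exp(-c\delta_f^{-2})$ on the range of integration.

\step{Step 2. One variance estimator.} Let $x\in\mathcal C$ with $\rho_\sigma(x)<\infty$, and put $\Delta_i=f^*(X_i)-\tilde f(X_i)$ on the second block. Then
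\[
\tilde\sigma^2(x)-\sigma^2(x)=\Big(\sum_iw_i\sigma^2(X_i)-\sigma^2(x)\Big)+\sum_iw_i\big(\xi_i^2-\sigma^2(X_i)\big)+\sum_iw_i\Delta_i^2+2\sum_iw_i\xi_i\Delta_i .
\]
We bound the conditional $L_1$ norm of each term given $\mathcal F$. The first is at most $L\sum_i|w_i|\|X_i-x\|^\beta$. The second is at most $C\|w\|_q$, by Assumption~\ref{as:noise} and~\eqref{eq:moments}. The third is at most $L^2\sum_i|w_i|\rho_f(X_i)^2$, by~\eqref{eq:fpoint}. For the fourth, the $\xi_i$ are independent and centered given $\mathcal F$ and the first block. Its conditional second moment is therefore at most
\[
C\sum_iw_i^2\rho_f(X_i)^2\le C\|w\|_q\sum_i|w_i|\rho_f(X_i)^2\le C\rho_\sigma(x)^2 .
\]
So the clipped estimator has conditional mean absolute error at most $C\min(\rho_\sigma(x),1)$. This bound also holds when $\rho_\sigma(x)=\infty$.

Let $\delta=C_1n^{-1/(p+\alpha/\tau+D/\beta)}$. We apply Lemma~\ref{lem:tail} conditionally on the first block, with $H=\rho_f^2$. Since $\int_0^1\E[\mu\{\rho_f^2>t\}]\,dt=I_n$, we get
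\begin{equation}\label{eq:rhosigma}
\E\big[(\min(\rho_\sigma(X),1)-3L\delta)_+\big]\le3L\int_\delta^1\Prob(\rho_\sigma(X)>3Lt)\,dt\le C\big(I_n+\delta^{1+\alpha}+n^{-\tau}\big).
\end{equation}
For $\tau<\infty$ we used $\tau(p+D/\beta)\ne1$ and $(n\delta^{p+D/\beta})^{-\tau}\le\delta^\alpha$. For $\tau=\infty$ we used $\exp(-c\delta^{-p})\le C\delta^{1+\alpha}$.

\step{Step 3. The median.} Let $\bar\rho$ be the maximum of $\min(\rho_\sigma(X),1)$ over the $2J-1$ pairs. The corresponding estimators are independent given $\mathcal F$. If their median has error larger than $y$, then so do at least $J$ of them. By Step~2 and Markov's inequality,
\[
\Prob\big(|\hat\sigma^2(X)-\sigma^2(X)|>y\,\big|\,\mathcal F\big)\le4^J(C\bar\rho/y)^J .
\]
Since $J>\alpha+2$ and $\zeta\le1/n\le\delta$, it follows that $\E[e^{\alpha+2}|\mathcal F]\le C\max(\bar\rho,\delta)^{\alpha+2}$. Lemma~\ref{lem:margin}, applied with $3L\delta$, together with~\eqref{eq:rhosigma} and~\eqref{eq:In}, gives
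\[
\E\big[e\one_{\{|\sigma^2(X)-\lambda_\eps|\le2e\}}\big]\le C\big(\delta^{1+\alpha}+\E[(\bar\rho-3L\delta)_+]\big)\le C\Psi_n .
\]

\step{Step 4. Conclusion.} Insert Steps~1 and~3 in Theorem~\ref{thm:plug}. If $\tau$ is exceptional, the integrand in~\eqref{eq:In} or~\eqref{eq:rhosigma} involves $n^{-\tau}/t$, which contributes $Cn^{-\tau}\log n$. Nothing else changes. \qed

\begin{proof}[Proof of Proposition~\ref{prop:unbounded}]
The bound on $f^*$ was used only to clip $\tilde f$. For the modified predictor, the first term of~\eqref{eq:excess} has expectation at most $L^2I_n$, by~\eqref{eq:fpoint}. The additional abstentions increase the other terms by at most $L\mu\{\rho_f>1\}$, whose expectation is at most $LI_n$. They increase the rejection rate by at most $\mu\{\rho_f>1\}$, which Lemma~\ref{lem:tail} controls with $t=1/(3L)$.
\end{proof}

\section{Proof of the lower bounds: Theorem~\ref{thm:lower}}\label{app:lower}

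All designs are supported in $\R^D\subset\R^d$, and all functions depend only on the first $D$ coordinates. Unless stated otherwise, $f^*=0$ and the noise is Gaussian. The constants in the constructions do not depend on $L$, so all the distributions that we use as members of $\mathcal P$ belong to it once $L$ is large.

\step{Step 1. Building blocks.} Let $\chi=(\alpha\beta-D)_+$. The hypothesis of the theorem gives
\begin{equation}\label{eq:chi}
D+\chi\ge\alpha\beta,\qquad\chi(1-1/\tau)\le D/\tau .
\end{equation}
Write $\bar x=(x_1+\dots+x_D)/D$. For $j=0,1,2$, let $\nu_j$ be the probability measure on $A_j=[2j,2j+1]^D$ whose density $g_j$ is proportional to $(\bar x-2j)^\chi$. Put
\[
v_0(x)=2+2j-(\bar x-2j)^\beta\ \text{ on }A_j,\qquad v_0(x)=2\ \text{ if }\bar x\le0 .
\]
The function $z\mapsto z_+^\beta$ is $\beta$-H\"older. By a smooth partition of unity in the variable $\bar x$, $v_0$ extends to a bounded $\beta$-H\"older function.

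We have $\nu_j\{\bar x-2j\le z\}\le Cz^{D+\chi}$. By~\eqref{eq:chi}, this implies
\begin{equation}\label{eq:nu}
\nu_j\{|v_0-(2+2j)|\le t\}\le Ct^\alpha,\qquad\nu_j\{g_j<u\}\le(Cu)^\tau .
\end{equation}
The second condition in~\eqref{eq:dens} also holds for $g_j$. To see this, take $x\in A_j$, a radius $\varrho\le1$ and $\theta=\varrho/(2\sqrt D)$. The cube $(1-\theta)x+\theta A_j$ lies in $A_j\cap B(x,\varrho)$, and $g_j\ge2^{-\chi}g_j(x)$ on it.

Let $\mu_0=(1-\eps)\nu_0+\eps\nu_1$. With design $\mu_0$ and variance $v_0$ we have $\lambda_\eps=2$. Assumptions~\ref{as:margin} and~\ref{as:design} hold by~\eqref{eq:nu} and Proposition~\ref{prop:design}. Finally, fix a smooth function $\varphi:\R^D\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]^D$ and vanishes outside $[-\frac14,\frac14]^D$.

\step{Step 2. The mean term.} Use the design $\mu_0$ and the variance $v_0$. Tile $[\frac12,1]^D$ by cubes of side $h=1/(2\lceil n^{1/(2s+D)}\rceil)$ with centers $z$. For signs $\omega_z$, let
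\[
f^*_\omega(x)=h^s\sum_z\omega_z\varphi\big((x-z)/h\big).
\]
These functions have bounded $s$-H\"older norm. On $[\frac12,1]^D$, the density is bounded above and below and $\lambda_\eps-v_0\ge2^{-\beta}$. The integrand of~\eqref{eq:excess} is therefore at least $\min\{(f-f^*_\omega)^2,2^{-\beta}\}$ there. For any predictor, the losses on one cube under the two values of $\omega_z$ sum to at least $ch^{2s+D}$. Changing one sign gives a Kullback--Leibler divergence of at most $Cnh^{2s+D}\le C$ between the laws of the data. Lemma~\ref{lem:assouad} yields the lower bound $ch^{2s}\ge cn^{-2s/(2s+D)}$.

\step{Step 3. The variance term and the term $n^{-\tau}$.} Let $\delta,\eta\in(0,1]$, and put $h=\delta^{1/\beta}$ and $R=\eta^{(1-1/\tau)/D}$. We prove the lower bound $c\delta\eta$ whenever
\begin{equation}\label{eq:cond}
\eta\le\delta^\alpha,\qquad R\ge h,\qquad n\,\eta^{1/\tau}\delta^{p+D/\beta}\le1 .
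\end{equation}
This suffices for part~1. The choice $\delta=n^{-1/(p+\alpha/\tau+D/\beta)}$ and $\eta=\delta^\alpha$ satisfies~\eqref{eq:cond}, because $\alpha\beta(1-1/\tau)\le D$, and it gives the second term of $\Psi_n$. For $\tau\le1$, the choice $\delta=1$ and $\eta=n^{-\tau}$ gives the third term. For $\tau>1$, the third term is smaller than the first.

\emph{Design.} Let $l=2\lceil R/h\rceil$, so that $2R\le lh\le4R$. Tile $[-lh,0]^D$ by $l^D$ cubes of side $h$ with centers $z$. Call the concentric cubes of side $h/4$ \emph{cells}. Let $E$ be their union and $\nu_E$ the uniform law on $E$. With $\eta'=\eps(1-\eps)\eta$, set
\[
\mu=(1-\eps-\eta'/2)\,\nu_0+(\eps-\eta'/2)\,\nu_1+\eta'\nu_E .
\]
On $E$, the density $g$ of $\mu$ is a constant of order $\eta R^{-D}=\eta^{1/\tau}$. As $\mu(E)\le\eta$, the first condition in~\eqref{eq:dens} follows from~\eqref{eq:nu}.

It remains to check the second condition at a point $x\in E$ and a radius $\varrho\le1$. If $\varrho\le8\sqrt DR$, then $\Leb_D(E\cap B(x,\varrho))\ge c\varrho^D$. Otherwise $\|x\|\le\varrho/2$, and $B(x,\varrho)$ contains the cube $[\varrho',2\varrho']^D\subset A_0$, where $\varrho'=\varrho/(4\sqrt D)\ge R$. On this cube $g\ge cR^\chi\ge c\eta^{1/\tau}$, by~\eqref{eq:chi}. Thus Assumption~\ref{as:design} holds. Note also that $R\le1$ when $\tau\ge1$, and that $\eta R^a=1$ when $\tau=a/(a+D)$. This gives the support and moment properties stated after the theorem.

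\emph{Variance.} Group the cells into $l^D/2$ pairs, and consider sign vectors $\omega$ that take opposite values within each pair. With $\psi(y)=(1+y_1)\varphi(y)$, let
\[
\sigma_\omega^2(x)=v_0(x)+\frac\delta2\sum_z\omega_z\psi\big((x-z)/h\big).
\]
This function has bounded $\beta$-H\"older norm and equals $v_0$ on the sets $A_j$. On the cell with center $z$, the difference $\sigma^2_\omega-2$ has sign $\omega_z$ and modulus in $[\frac7{16}\delta,\frac9{16}\delta]$. Half of the cells are negative, so $\mu\{\sigma^2_\omega\le2\}=1-\eps$. Since $\nu_0$ charges values arbitrarily close to $2$, we get $\lambda_\eps=2$ for every $\omega$. The set $E$ contributes nothing to $\mu\{|\sigma_\omega^2-2|\le t\}$ if $t<\frac7{16}\delta$, and at most $\eta\le\delta^\alpha$ otherwise. Together with~\eqref{eq:nu}, this gives Assumption~\ref{as:margin}.

\emph{Noise.} If $q=2$, take Gaussian noise. The conditional laws for the two signs then have divergence at most $C\delta^2=C\delta^p$. If $q<2$, keep Gaussian noise outside $E$. For $x\in E$, let $Y$ be uniform on $\{\pm\sqrt T\}$ with probability $\theta_\omega(x)$ and $\mathcal N(0,2-\delta)$ otherwise, where
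\[
T=2-\delta+2\delta^{1-p},\qquad\theta_\omega(x)=\tfrac12\delta^{p-1}\big(\sigma^2_\omega(x)-2+\delta\big)\in\big[\tfrac7{32}\delta^p,\tfrac{25}{32}\delta^p\big].
\]
This law has mean $0$ and variance $\sigma_\omega^2(x)$. Its absolute moment of order $2q$ is at most $C+\delta^p(4\delta^{1-p})^q=C+4^q$, because $p+q=pq$. The divergence between the laws for the two signs equals that between two Bernoulli laws with parameters in the displayed interval. It is again at most $C\delta^p$.

\emph{Testing.} Each cell has mass $\eta'l^{-D}\le\eta^{1/\tau}h^D$, and $\mu$ does not depend on $\omega$. By~\eqref{eq:cond}, flipping one pair gives a divergence of at most $C$ between the laws of the data. By~\eqref{eq:excess}, the losses of any predictor on a pair, under its two orientations, sum to at least $\frac78\delta\eta'l^{-D}$. Lemma~\ref{lem:assouad} gives the lower bound $c\delta\eta$.

\step{Step 4. The calibration term for $\tau\le1$.} Let $M=n+N$ and $w=M^{-1/2}$. Use the variance $v_0$ with each of the designs
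\[
(1-\eps)\nu_0+w\nu_1+(\eps-w)\nu_2\qquad\text{and}\qquad(1-\eps-w)\nu_0+w\nu_1+\eps\nu_2 .
\]
Their thresholds are $2$ and $4$ respectively. Both distributions belong to $\mathcal P$, by~\eqref{eq:nu} and case~1 of Proposition~\ref{prop:design}. The cube $[\frac52,3]^D$ has mass at least $cw$, and $3\le v_0\le4-2^{-\beta}$ on it. The two excess risks of any predictor therefore sum to at least $cw$. The divergence between the laws of the data is at most $CMw^2=C$. Lemma~\ref{lem:assouad} with one coordinate proves part~2.

\step{Step 5. Calibrated procedures.} Let $w=2KM^{-1/2}$. Let $\Prob_0$ and $\Prob_1$ be the laws of the data with variance $v_0$ and designs $\mu_0$ and $(1-\eps-w)\nu_0+(\eps+w)\nu_1$. Only the first distribution needs to belong to $\mathcal P$. For a $K$-calibrated procedure $(\hat f,\hat\pi)$, put $Z=\min(w,\int\hat\pi\,d\nu_1)$.

Under $\Prob_0$ we have $\Ex\ge\eps Z$, since $v_0-2\ge1$ on $A_1$. Under $\Prob_1$ we have $r\ge(\eps+w)(1-\int\hat\pi\,d\nu_1)$, so $|r-\eps|\ge w-Z$. Calibration then gives $\E_1[Z]\ge w/2$. By the Cauchy--Schwarz inequality,
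\[
\frac{w^2}4\le\E_0\Big[\Big(\frac{d\Prob_1}{d\Prob_0}\Big)^2\Big]\E_0[Z^2]\le\Big(1+\frac{w^2}{\eps(1-\eps)}\Big)^Mw\,\E_0[Z]\le e^{4K^2/(\eps(1-\eps))}\,w\,\E_0[Z].
\]
Thus $\E_0[\Ex]\ge c_KM^{-1/2}$, which proves part~3. \qed

\section{Proof for the $k$NN predictor: Proposition~\ref{prop:knn}}\label{app:knn}

Let $\delta=n^{-1/(d+2)}$. For $x\in\mathcal C$, let $R(x)$ be the distance from $x$ to its $k$th nearest neighbor. It is bounded by the diameter of $\mathcal C$. The variable $\mu(B(x,R(x)))$ is the $k$th order statistic of $n$ uniform variables, and it is at least $cR(x)^d$. Hence $\E[R(x)^{3d}]\le C(k/n)^3$, and so $\E[R(x)^3]\le C\delta^3$.

Condition on the features. By~\eqref{eq:moments} and the Lipschitz property, the $L_6$ norm of $\hat f(y)-f^*(y)$ is at most $C(k^{-1/2}+R(y))$ for every $y\in\mathcal C$. In particular $\E[(\hat f(X)-f^*(X))^2]\le C\delta^2$. If $X_i$ is one of the $k$ neighbors of $x$, then $R(X_i)\le2R(x)$. So $\Delta_i=f^*(X_i)-\hat f(X_i)$ has $L_6$ norm at most $C(k^{-1/2}+R(x))$. Summing over these neighbors,
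\[
\hat\sigma^2(x)-\sigma^2(x)=\frac1k\sum_i\big(\xi_i^2-\sigma^2(X_i)\big)+\frac1k\sum_i\big(\sigma^2(X_i)-\sigma^2(x)+2\xi_i\Delta_i+\Delta_i^2\big).
\]
Apply~\eqref{eq:moments} to the first sum, and H\"older's inequality to each term of the second. The conditional $L_3$ norm of the left side is then at most $C(k^{-1/2}+R(x))$. Therefore $\E[e^3|X]\le C\delta^3$. Assumption~\ref{as:margin} remains true with the exponent $\min(\alpha,1)$. Lemma~\ref{lem:margin} with this exponent and $\bar\rho=0$, followed by Theorem~\ref{thm:plug}, completes the proof. \qed

\section{Technical tools}\label{app:tools}

For independent centered variables $U_i$, the von Bahr--Esseen inequality~\cite{vBE} and the Marcinkiewicz--Zygmund inequality give
\begin{equation}\label{eq:moments}
\E\Big|\sum_iU_i\Big|^a\le2\sum_i\E|U_i|^a\quad(1\le a\le2),\qquad\Big\|\sum_iU_i\Big\|_{L_a}^2\le C_a\sum_i\|U_i\|_{L_a}^2\quad(a\ge2).
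\end{equation}

\begin{lemma}\label{lem:margin}
Let $V$ and $\bar\rho\ge0$ be $\mathcal F$-measurable, with $\Prob(|V|\le t)\le Lt^\alpha$ for all $t>0$. Let $\delta>0$, and let $e\ge0$ satisfy $\E[e^{\alpha+2}|\mathcal F]\le C_0\max(\bar\rho,\delta)^{\alpha+2}$. Then, with $C$ depending only on $C_0$, $L$ and $\alpha$,
\[
\E\big[e\one_{\{|V|\le2e\}}\big]\le C\big(\delta^{1+\alpha}+\E[(\bar\rho-\delta)_+]\big).
\]
\end{lemma}

\begin{proof}
On $\{\bar\rho>2\delta\}$ we have $\E[e|\mathcal F]\le C\bar\rho\le2C(\bar\rho-\delta)$. On the complement, we use $e\one_{\{|V|\le2e\}}\le\min\{e,\,e(2e/|V|)^{\alpha+1}\}$, whose conditional expectation is at most $C\delta\min\{1,(\delta/|V|)^{\alpha+1}\}$. Finally,
\[
\E\big[\min\{1,(\delta/|V|)^{\alpha+1}\}\big]\le\int_0^1\Prob\big(|V|\le\delta y^{-1/(\alpha+1)}\big)\,dy\le L(\alpha+1)\delta^\alpha.\qedhere
\]
\end{proof}

\begin{lemma}[Assouad]\label{lem:assouad}
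Let $\Prob_\omega$, $\omega\in\{\pm1\}^I$, be laws of the data whose Kullback--Leibler divergence is at most $C_0$ whenever the indices differ in one coordinate. Suppose that for every predictor $\Gamma$ the excess risk under $\omega$ is at least $\sum_{i\in I}\ell_{i,\omega_i}(\Gamma)$, where $\ell_{i,\pm}\ge0$ and $\ell_{i,+}+\ell_{i,-}\ge b$. Then every procedure has maximal expected excess risk at least $|I|\,b\,e^{-C_0}/4$.
\end{lemma}

\begin{proof}
If $\omega$ and $\omega'$ differ only at $i$, then
\[
\E_\omega[\ell_{i,\omega_i}]+\E_{\omega'}[\ell_{i,\omega'_i}]\ge b\int\min(d\Prob_\omega,d\Prob_{\omega'})\ge b\,e^{-C_0}/2,
\]
by~\cite[Lemma~2.6]{Tsy}. Average over $\omega$ and sum over $i$.
\end{proof}

\end{document}
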